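# A Direct Proof of the Learning Guarantee for Composite Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of DeSalvo and Mohri (2016) for multi-class composite trees. The original proof rewrites a tree as a convex ensemble, invokes the margin theorem of multi-class deep boosting, and optimizes the mixture weights. None of these steps is needed. The accuracy of a tree is a sum of non-negative contributions of its leaves, so it suffices to keep some of the leaves and apply the textbook Rademacher inequality to their sum. This proves the full theorem with its stated constants, simultaneously for all tree sizes and all values of the margin parameter. It also lowers the coefficient of the complexity terms from $8c$ to $2c$, where $c$ is the number of classes.

## Introduction

A composite tree is a decision tree in which each leaf holds a classifier taken from one of $p$ hypothesis sets. DeSalvo and Mohri (2016, Theorem 1) showed that, up to remainder terms, each leaf adds to the generalization gap at most the smaller of two quantities: a multiple of its Rademacher complexity, and the fraction of the sample that it classifies correctly. A complex classifier is therefore affordable at a leaf that accounts for few points.

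Guarantees of this kind have usually been obtained through margin theory. Golea et al. (1997) represented a tree as a thresholded convex combination of its leaves. With such a representation, Bartlett and Mendelson (2002) obtained a sum of leafwise minima for binary classification with constant leaf labels. DeSalvo, Mohri, and Syed (2015) allowed leaf predictors from several families. The only proof of the multi-class theorem that we know of is the original one, which has two layers. The first is the ensemble bound of Kuznetsov, Mohri, and Syed (2014). That bound combines a multi-class Rademacher margin bound with the random approximation of mixtures due to Schapire et al. (1998). The second layer is a constrained optimization that removes the mixture weights.

Our proof replaces both layers with one observation: *discarding the correct predictions made at some leaves can only lower the true accuracy, and it lowers the empirical accuracy by a known amount.* What remains is a single $\{0,1\}$-valued function, to which the basic Rademacher inequality applies. That inequality, which also underlies the ensemble bound, is the only result we use without proof. There are no mixture weights, margin losses, contraction arguments, or random approximations.

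Several ingredients have precedents. Giving up on lightly populated leaves is the effect of the weights chosen in the margin proofs above. Leafwise decompositions of the error without margins were used by Mansour and McAllester (2000) and Scott and Nowak (2006), with penalties based on code lengths. A union bound over sums of hypothesis sets appears in the analysis of deep boosting (Cortes, Mohri, and Syed 2014). Splitting a Rademacher sum by label, as in Lemma 1, is a standard device (Koltchinskii and Panchenko 2002; Kuznetsov, Mohri, and Syed 2014). Our contribution is to apply these tools directly to the accuracy on a subset of the leaves.

The next two sections fix notation and recall the model. The Learning Guarantees section proves a margin-free bound and then reads off the theorem of DeSalvo and Mohri.

## Preliminaries

Let $\mathcal X$ be an input space and $\mathcal Y=\{1,\dots,c\}$, with $c\ge2$. The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For a function $g$ on $\mathcal X\times\mathcal Y$, write $Pg$ for its mean under $\mathcal D$ and $\widehat Pg$ for its average over $S$.

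A scoring function $f$ classifies $(x,y)$ correctly if $f(x,y)>\max_{y'\ne y}f(x,y')$. The probability that this fails is $R(f)$, and the fraction of $S$ on which it fails is $\widehat R_S(f)$.

Families of functions are taken to be non-empty and to satisfy the usual measurability conditions. With independent uniform signs $\sigma_i\in\{-1,+1\}$, the Rademacher complexity of a family $G$ is

$$\mathfrak R_m(G)=\frac1m\,\mathbb E_{S,\sigma}\sup_{g\in G}\sum_{i=1}^m\sigma_i\,g(x_i,y_i).$$

It is non-negative and monotone in $G$. It also satisfies $\mathfrak R_m(G+G')\le\mathfrak R_m(G)+\mathfrak R_m(G')$, because suprema are subadditive. The same definition applies to functions of $x$ alone, and in particular to

$$\widetilde G=\{x\mapsto g(x,y)\colon g\in G,\ y\in\mathcal Y\}.$$

We use the following standard consequence of McDiarmid's inequality and symmetrization. If $G$ is a fixed family of $[0,1]$-valued functions and $0<\eta<1$, then, with probability at least $1-\eta$,

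$$\widehat Pg-Pg\le2\,\mathfrak R_m(G)+\sqrt{\frac{\log(1/\eta)}{2m}}\qquad\text{for all }g\in G.\tag{1}$$

This is Theorem 3.1 of Mohri, Rostamizadeh, and Talwalkar (2012) for the family $\{1-g\colon g\in G\}$, which has the same complexity as $G$.

## Composite Trees

We work in the model of DeSalvo and Mohri (2016), under the assumption of their theorem that leaf classifiers are $\{0,1\}$-valued. Fix a collection $\mathcal H$ of $p$ sets of functions $\mathcal X\times\mathcal Y\to\{0,1\}$, and families $\mathcal S_1,\mathcal S_2,\dots$ of functions $\mathcal X\to\{0,1\}$. A composite tree $(\mathbf H,\mathsf s,\mathbf h)$ with $l$ leaves specifies, for each $k\in[l]=\{1,\dots,l\}$:

- a hypothesis set $H_k\in\mathcal H$;
- a selector $\mathsf s(\cdot,k)\in\mathcal S_k$, the indicator of the inputs that reach leaf $k$;
- a classifier $h_k\in H_k$ with $\sum_y h_k(x,y)=1$ for all $x$.

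Every input reaches exactly one leaf. The tree computes

$$f(x,y)=\sum_{k=1}^l\mathsf s(x,k)\,h_k(x,y),$$

and $\mathcal T_l$ is the set of all such functions. For each leaf, put

$$\mathcal H_k=\{(x,y)\mapsto s(x)h(x,y)\colon s\in\mathcal S_k,\ h\in H_k\},\qquad r_k=\mathfrak R_m(\widetilde{\mathcal H}_k).$$

Both depend on the tree only through the pair $(k,H_k)$. Finally, $m_k^+$ counts the sample points that reach leaf $k$ and are classified correctly by $h_k$.

## Learning Guarantees

We first show that each leaf may be charged either $2c\,r_k$ or $m_k^+/m$, and that the choice may be made after seeing the sample. The theorem of DeSalvo and Mohri follows from one particular choice.

### A margin-free bound for composite trees

The number of classes enters only through the following lemma.

**Lemma 1.** *Every family $G$ of functions $\mathcal X\times\mathcal Y\to[0,1]$ satisfies $\mathfrak R_m(G)\le c\,\mathfrak R_m(\widetilde G)$.*

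*Proof.* Fix $S$ and group its points by label:

$$\mathbb E_\sigma\sup_{g\in G}\sum_{i=1}^m\sigma_ig(x_i,y_i)\le\sum_{y\in\mathcal Y}\mathbb E_\sigma\sup_{u\in\widetilde G}\sum_{i:\,y_i=y}\sigma_iu(x_i)\le c\,\mathbb E_\sigma\sup_{u\in\widetilde G}\sum_{i=1}^m\sigma_iu(x_i).$$

The second step is Jensen's inequality, since the sum over $\{i\colon y_i=y\}$ is the expectation of the full sum over the remaining signs. Now divide by $m$ and average over $S$. □

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, for every $l\ge1$, every $f\in\mathcal T_l$ given by a tree $(\mathbf H,\mathsf s,\mathbf h)$, and every $J\subseteq[l]$,*

$$R(f)\le\widehat R_S(f)+\sum_{k\in J}2c\,r_k+\sum_{k\notin J}\frac{m_k^+}{m}+\sqrt{\frac{2|J|\log(pl)}{m}}+\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{2}$$

*Proof.* Let $f_J(x,y)=\sum_{k\in J}\mathsf s(x,k)h_k(x,y)$. Each $h_k(x,\cdot)$ is the indicator of a single label. Hence $f$ is the indicator of a correct classification, and $f_J$ is the indicator of a correct classification at a leaf in $J$. Since $f_J\le f$,

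$$R(f)-\widehat R_S(f)=\widehat Pf-Pf\le\widehat Pf-Pf_J=\sum_{k\notin J}\frac{m_k^+}{m}+\big(\widehat Pf_J-Pf_J\big).\tag{3}$$

This already proves (2) when $J=\emptyset$.

Now fix $l$, a non-empty set $J\subseteq[l]$, and hypothesis sets $(H_k)_{k\in J}$ used by some tree with $l$ leaves. Let $G$ be the family of the functions $f_J$ arising from all such trees. This family is $\{0,1\}$-valued and does not depend on the sample. It is contained in $\sum_{k\in J}\mathcal H_k$, so subadditivity and Lemma 1 give $\mathfrak R_m(G)\le c\sum_{k\in J}r_k$. By (1), except with probability $\eta=\frac\delta2(pl)^{-4|J|}$, every $f_J\in G$ satisfies

$$\widehat Pf_J-Pf_J\le\sum_{k\in J}2c\,r_k+\sqrt{\frac{2|J|\log(pl)}{m}+\frac{\log(2/\delta)}{2m}}.\tag{4}$$

Given $l$ and $|J|=n$, there are at most $(pl)^n$ choices of $J$ and $(H_k)_{k\in J}$. The probability that (4) fails for some choice is therefore at most

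$$\frac\delta2\sum_{l\ge1}\sum_{n=1}^l(pl)^{-3n}\le\frac\delta2\sum_{l\ge1}\frac1{l^2}<\delta.$$

Substituting (4) into (3) and using $\sqrt{u+v}\le\sqrt u+\sqrt v$ gives (2). □

Applying (1) to the sum $f_J$, rather than to each leaf separately, is what makes the confidence term appear only once. This is possible because the leaves are disjoint, so that $f_J\le1$ however large $J$ is.

### The bound of DeSalvo and Mohri

For a tree with $l$ leaves and for $\rho>0$, define $\mathcal K=\{k\in[l]\colon m_k^+/m>8c\,r_k\}$ and

$$C(m,p,\rho)=\frac{2}{c\rho}\sqrt{\frac{\log(pl)}{m}}+\sqrt{\left\lceil\frac4{\rho^2}\log\Big(\frac{c^2\rho^2m}{4\log(pl)}\Big)\right\rceil\frac{\log(pl)}{m}}.$$

This formula needs a convention in two degenerate cases. When $pl=1$, we use its limiting value $0$. When the quantity under the second root is negative, we read that root as $0$. Any other non-negative convention would only weaken the next statement.

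**Theorem 2** (DeSalvo and Mohri 2016, Theorem 1). *Let $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, for every $l\ge1$ and every $f\in\mathcal T_l$ given by a tree $(\mathbf H,\mathsf s,\mathbf h)$,*

$$\begin{aligned}R(f)\le\widehat R_S(f)&+\sum_{k=1}^l\min\Big(8c\,r_k,\frac{m_k^+}{m}\Big)+\min_{\substack{\mathcal L\subseteq\mathcal K\\|\mathcal L|\ge|\mathcal K|-1/\rho}}\ \sum_{k\in\mathcal L}\Big(\frac{m_k^+}{m}-8c\,r_k\Big)\\&+C(m,p,\rho)+\sqrt{\frac{\log(2/\delta)}{2m}}.\end{aligned}\tag{5}$$

*Proof.* We compare (5) with (2) on the event of Theorem 1. Write $C=C(m,p,\rho)$. Every term of (5) is non-negative and $R(f)\le1$, so we may assume $C<1$.

Let $\mathcal L$ attain the minimum and take $J=\mathcal K\setminus\mathcal L$, so that $|J|\le1/\rho$. By the definition of $\mathcal K$, the two sums in (5) add up to

$$\sum_{k\in J}8c\,r_k+\sum_{k\notin J}\frac{m_k^+}{m},$$

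which is at least the total of the two sums in (2). Since $|J|$ is an integer, $\sqrt{2|J|}\le2|J|\le2/\rho$. The first square root in (2) is thus at most $b=\frac2\rho\sqrt{\log(pl)/m}$, and it remains to check that $b\le C$.

This is clear if $pl=1$. Otherwise, the first term $a=b/c$ of $C$ lies in $(0,1)$. Dropping the ceiling and using $\log(a^{-2})\ge2(1-a)\ge(1-a)^2$, we get

$$C\ge a+b\sqrt{\log(a^{-2})}\ge a+(1-a)\,b\ge\min(1,b).$$

As $C<1$, it follows that $b\le C$. □

The event of Theorem 1 does not involve $\rho$. Hence (5) holds for all $\rho>0$ at once, with no additional term. The proof is also unchanged if each $r_k$ is replaced by an upper bound, both in (5) and in the definition of $\mathcal K$. This is the form in which DeSalvo and Mohri apply their theorem to random composite trees.

Theorem 1 also sharpens the simplified bound on which they base their algorithm. Taking $J=\{k\colon m_k^+/m>2c\,r_k\}$ in (2) gives

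$$R(f)\le\widehat R_S(f)+\sum_{k=1}^l\min\Big(2c\,r_k,\frac{m_k^+}{m}\Big)+\sqrt{\frac{2|J|\log(pl)}{m}}+\sqrt{\frac{\log(2/\delta)}{2m}}.$$

Taking $J=\mathcal K$ instead gives the same inequality with their coefficient $8c$ and the remainder $\sqrt{2|\mathcal K|\log(pl)/m}$. The corresponding remainder in their analysis is $C(m,p,1/|\mathcal K|)=\widetilde O\big(|\mathcal K|\sqrt{\log(pl)/m}\big)$.

## Conclusion

The learning guarantee for composite trees follows from the basic Rademacher inequality, applied to the indicator of a correct prediction on a subset of the leaves, together with one union bound. The parameter $\rho$ of the original statement serves only to limit the size of that subset to $1/\rho$. Working with the subset directly removes the need for ensemble margin theory and gives a stronger bound.
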